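# Periods in Ground Forward-Propagating DatalogMTL – Disjoint versus Overlapping Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite DatalogMTL models are stored as a prefix and a repeating pattern. Bellomarini, Nissl and Sallinger proposed to compute the pattern length as the least common multiple of the cycle weights in the dependency graph. We determine which dependency graphs, up to subdivision of edges, guarantee a short pattern. Our programs are ground and forward propagating, with bounded intervals and integer endpoints, and our databases are bounded. Let $W$ be the sum of the right endpoints in the program. First, we show that if the graph has $k$ simple cycles and they are pairwise vertex-disjoint, then every database $D$ yields a period of at most $(4|D|W)^k$. Then, we show that two cycles through a common vertex admit no polynomial bound: programs with one proposition and two conjunction-free rules have period $2^{\Omega(W^{1/4}\log W)}$ on databases of $O(W^{3/4})$ facts. Thus the proposed formula fails for two cycles, and no polynomially bounded formula can replace it.

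## 1 Introduction

DatalogMTL [2] adds metric temporal operators to Datalog. We write $\boxminus_\varrho P$ if $P$ held at all past times at a distance in $\varrho$, and $\Diamond_\varrho P$ if it held at some such time. Recursion through these operators creates infinite models. Reasoners handle them by storing one period explicitly [1, 12, 13], so the length of the period governs the size of the result.

**Challenge.** Bellomarini, Nissl and Sallinger [1] relate this length to the cycles of the program. They give $\Diamond_{[a,b]}$ the weight $a$ and $\boxminus_{[a,b]}$ the weight $b$. Their Lemma 2 states that a strongly connected ground program repeats with the least common multiple of the weights of its simple cycles, and their Algorithm 2 uses this number as its pattern length. It would follow that few cycles always give short periods. However, the formula fails as soon as two cycles are combined.

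*Example 1.* Take the facts $P@[0,1)$ and $P@[2,4)$ and the rules
$$\boxminus_{[3,4]}P\to P,\qquad \boxminus_{[5,8]}\Diamond_{[0,1]}P\to P .$$
The first rule derives $P@[6,7)$. The second obtains $\Diamond_{[0,1]}P$ on $[0,5)$ and derives $P@[8,10)$. So $P$ holds exactly on $([0,1)\cup[2,4))+6\mathbb N$. The cycle weights are 4 and 8, but 8 is not a period.

This example leaves open whether a corrected formula exists. It also does not tell us which cycle structures keep the period short.

**Solution.** We show that what matters is whether two cycles meet. The setting is that of the abstract, and our main contributions are:

- We prove a **polynomial bound for a fixed number of disjoint cycles**. Each cycle multiplies the period by at most $4|D|W$, whatever joins and unions connect it to the rest of the program. This factor is optimal up to a constant.
- We prove an **exponential lower bound for two overlapping cycles**, namely $2^{\Omega(W^{1/4}\log W)}$ on a database of size polynomial in $W$. The program has a fixed shape, no conjunction and no punctual interval. Only its numbers grow. A single union-free rule achieves the same bound.
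- We obtain a **dichotomy for dependency graphs up to subdivision**. Periods are polynomial in $W$ and $|D|$ exactly when no two cycles share a vertex.

**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat disjoint and overlapping cycles. Related work follows in Section 5, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

**Syntax.** A *program* $\Pi$ is a ground forward-propagating program [11] in normal form. That is, it is a finite set of rules
$$P_1\land\dots\land P_m\to P_0,\qquad \boxminus_\varrho P_1\to P_0,\qquad \Diamond_\varrho P_1\to P_0,$$
where the $P_i$ are ground atoms and $\varrho$ is a non-empty bounded interval with non-negative integer endpoints. Rational endpoints can be made integral by scaling. Nested operators abbreviate chains of rules with fresh atoms. Let $W$ be the sum of the right endpoints of all intervals in $\Pi$, or 1 if this sum is 0.

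A *database* $D$ is a non-empty finite set of facts $P@\varrho$, where $\varrho$ is bounded and has rational endpoints. Its number of facts is $|D|$.

The *dependency graph* has the atoms as vertices. It has one edge from $Q$ to $P$ for each distinct literal $Q$, $\boxminus_\varrho Q$ or $\Diamond_\varrho Q$ in the rules with head $P$. Loops and parallel edges are allowed, and *cycle* always means simple directed cycle. A graph or program is *flat* if its cycles are pairwise vertex-disjoint. We borrow this term from counter automata [4].

**Semantics.** Time ranges over $\mathbb Q$. The literal $\boxminus_\varrho P$ holds at $t$ if $P$ holds at every $s$ with $t-s\in\varrho$, and $\Diamond_\varrho P$ holds at $t$ if $P$ holds at some such $s$. The least model of $\Pi$ and $D$ is $\Pi(D)$. A number $p>0$ is a *period* of an atom if the atom has the same truth value at $t$ and $t+p$ for all large $t$. A period of $\Pi(D)$ is a common period of all atoms. This is the pattern length of [1].

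**Cells.** We use the standard discretisation of the timeline [9]. Take all integer translates of the endpoints in $D$. These points and the open intervals between consecutive ones are the *cells*. Number them by $\mathbb Z$ in their order. One time unit contains $n\le 4|D|$ cells.

For an operator with interval $\varrho$, the cells met by $t-\varrho$ depend only on the cell of $t$. We call them its *window*. A window is a non-empty interval of cells, and both of its ends are non-decreasing in $t$. Hence every atom of $\Pi(D)$ holds on a union of cells.

After the end of $D$, the model from time $T$ on is determined by its restriction to $[T-W,T)$. By the pigeonhole principle, a program with $m$ atoms has an integer period of at most $2^{mnW}$. So a period always exists, and the question is its length.

## 3 Disjoint Cycles

In a flat program, every strongly connected component with a cycle is a single cycle. Such a component may still be joined and united with periodic input from earlier components. The following lemma bounds the effect of this input.

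**Lemma 1.** *Let $K$ be a strongly connected component that is a single cycle. Suppose that the integer $c$ is a period of every atom outside $K$ that has an edge into $K$. Then the atoms of $K$ have the period $ac$ for some integer $1\le a\le 4|D|W$.*

The idea is to look only at the cells where the cycle fails to be $c$-periodic. On these cells, one trip around the cycle cannot create a new change of truth value. So in the long run all changes travel at a common average speed, and this speed determines the period.

**Theorem 1.** *Let $\Pi$ be a flat program with $k$ cycles and let $D$ be a database. Then $\Pi(D)$ has an integer period of at most $(4|D|W)^k$.*

The exponent of $W$ is attained by $k$ rules $\Diamond_{[p_i,p_i]}P_i\to P_i$ with pairwise coprime $p_i$ of similar size. The next example shows that the factor in Lemma 1 is optimal up to a constant.

*Example 2.* Choose $0=m_0<\dots<m_{r-1}<\frac12$ and put $m_{i+r}=m_i+1$. The database consists of $P@(m_0,m_1]$ and, for $0\le i<r$, of $X@[m_i,m_i]$ and $Y@(m_i,m_{i+1})$. For $w\ge1$, take the flat program
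$$\Diamond_{[1,1]}X\to X,\qquad \Diamond_{[1,1]}Y\to Y,\qquad P\land X\to Q,$$
$$\Diamond_{(0,1]}Q\to R,\qquad Y\to R,\qquad \boxminus_{(w,w+1]}R\to P.$$
From $P@(m_i,m_{i+1}]$ we get $Q$ at $m_{i+1}$. This gives the maximal interval $(m_{i+1},m_{i+2}+1)$ of $R$, and then $P@(m_{i+1}+w+1,\,m_{i+2}+w+1]$. The intervals of $Y$ alone are too short for the last rule.

So each trip around the cycle raises the index $i$ by $r(w+1)+1$, which is coprime to $r$. The periods of $X$ and $Y$ are the positive integers. The least period of the model is therefore $r(w+1)+1=\Theta(|D|W)$.

## 4 Overlapping Cycles

We now consider the simplest non-flat situation, in which one atom lies on two cycles.

**Theorem 2.** *For every $N\ge1$ there are a program*
$$\boxminus_{\varrho_1}\Diamond_{[0,1]}P\to P,\qquad \boxminus_{\varrho_2}\Diamond_{\varrho_3}\boxminus_{\varrho_4}\Diamond_{[0,5]}\boxminus_{[0,1]}P\to P$$
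*with non-punctual intervals and $W=\Theta(N^4)$, and a database of $O(N^3)$ facts with integer endpoints in $[0,W]$, such that every period of $P$ is at least $N^N$. The same holds for the single rule*
$$\Diamond_{\varrho_1}\boxminus_{[0,1]}P\ \land\ \Diamond_{\varrho_2}\boxminus_{\varrho_3}\Diamond_{\varrho_4}\boxminus_{[0,5]}\Diamond_{[0,1]}P\to P .$$

Both programs have exactly two cycles. In the terms of [1], the first is temporal linear and the second is union-free.

The difficulty is that neither cycle can be used as a clock. If one of the two rules simply shifted $P$ by $a$, then $a$ would be a period. In our program each rule shortens every isolated interval, so the two rules must keep each other going.

We place $N$ independent *tracks* on the timeline. Each track consists of long intervals, the *carriers* and the *readers*. The first rule copies and shortens them, and the second rule creates them anew. A bit is stored in the left endpoint of a carrier. Just before a carrier disappears, the first rule hands its bit to a fresh one. Alternatively, the bit *hops*: a reader senses it and the second rule writes it into another carrier. The bits on different tracks hop at different rates, so the tracks have different periods. The period of $P$ is a common multiple of all of them.

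**Corollary 1.** *For the two-rule programs of Theorem 2, every representation of $\Pi(D)$ by finitely many facts and by intervals that repeat with one common pattern length contains $2^{\Omega(W^{1/4}\log W)}$ intervals.*

This is the output format of Algorithm 2 in [1]. So that algorithm cannot be correct with its stated pattern length, and no other pattern length gives it an output of size polynomial in $W$ and $|D|$.

Finally, we combine the two theorems. For a directed multigraph $G$, a *$G$-program* is a program whose dependency graph is a subdivision of $G$. Subdivision allows nested operators along an edge, and it changes neither flatness nor the number of cycles.

**Theorem 3.** *Let $G$ be a finite directed multigraph with $k$ cycles.*

1. *If $G$ is flat, then every $G$-program has, on every database $D$, a period of at most $(4|D|W)^k$.*
2. *Otherwise, for every $N$ there are a $G$-program with $W=\Theta(N^4)$ and a database of $O(N^3)$ facts for which every period is at least $N^N$. The number of rules depends only on $G$.*

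## 5 Related Work

Eventual periodicity of temporal rules goes back to Chomicki and Imieliński [3]. For bounded DatalogMTL, Wałęga et al. [12] detect a period during materialisation, and Zhao et al. [13] maintain the resulting representation under updates. These methods do not rely on the formula of [1]. The idea of bounding the period through the cycles of the dependency graph, one component at a time, is due to [1].

Long periods as such are known. Brandt et al. [2] prove ExpSpace-hardness for propositional programs. Machine simulations of this kind give exponential periods, but they use conjunction, rules for every transition, and many overlapping cycles. Wałęga et al. prove PSpace-hardness in data complexity [9], even without conjunction [10], for programs whose groundings grow with the data. For monotone threshold recurrences with memory $h$, Ndoundam and Tchuente [7] obtain the period $\Omega(e^{\sqrt[3]{h(\ln h)^2}})$, without a restriction on the number of delays. Theorem 2 needs only two cycles, which is optimal by Theorem 1.

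Our proofs use several classical ideas. Interleaving sequences to obtain the least common multiple of their periods appears in Cosnard, Tchuente and Tindo [5]. Alternating boxes and diamonds act as the openings and closings of mathematical morphology [8]. Lemma 1 combines the counting of sign changes, as in monotone cyclic feedback systems [6], with Poincaré's rotation number.

## 6 Conclusion

For ground forward-propagating programs with bounded intervals, and up to subdivision, disjointness of the cycles is exactly the condition on the dependency graph that keeps periods polynomial. Two questions remain. The first is the best exponent of $W$ in Theorem 2. The second concerns richer representations. Our models have a short description if every track may use its own pattern length. We do not know whether two cycles can also defeat such descriptions, for instance by simulating arbitrary space-bounded computations.

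## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Extend the periodic tail of $\Pi(D)$ periodically to the whole timeline. In this extension, an atom holds exactly where one of its rule bodies holds. Let $P_0,\dots,P_{m-1}$ be the cycle, with indices modulo $m$. Let $x_i(t)\in\{0,1\}$ be the value of $P_i$ on cell $t$. We call $x_i$ *layer* $i$. Put $C=cn$, and let $p$ be a multiple of $C$ that is a period of all layers, measured in cells.

The rules for $P_{i+1}$ contain exactly one distinct literal over $K$. Replace all other literals by their values at cell $t$. Then $x_{i+1}(t)$ is forced to be 0, is forced to be 1, or equals the value of that literal. Which case applies depends only on $t \bmod C$.

For a diamond or a plain atom, the literal is the disjunction of $x_i$ over the window of $t$, and we call the value 1 *dominant*. (The window of a plain atom is $\{t\}$.) For a box it is the conjunction, and 0 is dominant.

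A cell $t$ of layer $i$ is *live* if $x_i$ is not constant on $t+C\mathbb Z$. If some layer has no live cell, then neither has the next one, and $a=1$ works. So assume that every layer has live cells.

For a live cell $t$ of layer $i+1$, let $J(t)$ be the set of live cells of layer $i$ in its window. Since $t$ is live, $J(t)$ is non-empty and all other cells of the window have the non-dominant value. So $x_{i+1}(t)$ is dominant iff some cell of $J(t)$ has the dominant value. Both $\min J(t)$ and $\max J(t)$ are non-decreasing in $t$, and $J(t+C)=J(t)+C$. A *parent* of $t$ is a cell of $J(t)$ with the same value as $t$. Every live cell has a parent.

*Claim I. If $t<t'$ are live cells of one layer with different values, then every parent of $t$ lies to the left of every parent of $t'$.*

Suppose $t'$ has the non-dominant value. Then so does all of $J(t')$. A parent of $t$ is thus a live cell outside $J(t')$ that is at most $\max J(t')$. Hence it is smaller than $\min J(t')$. The other case is symmetric.

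A *run* is a maximal sequence of consecutive live cells of one layer with equal values. Runs are finite, and their values alternate.

*Claim II. All parents of the cells of a run lie in one run, its* source. *Taking sources is an order-preserving bijection from the runs of layer $i+1$ to those of layer $i$.*

Choose, $p$-periodically, one cell in each run of layer $i+1$ and one parent of that cell. By Claim I, the chosen parents increase. Their values alternate, so they lie in distinct runs. Thus layer $i$ has at least as many runs per period as layer $i+1$.

Going around the cycle, all these numbers are equal. Hence each run of layer $i$ contains exactly one chosen parent. By Claim I, any other parent of a cell of a run lies between the parents chosen for the two neighbouring runs. Only one run of the right value lies there.

Number the runs of layer 0 by $\mathbb Z$, and let $u_j$ be the first cell of run $j$. By Claim II there is an integer $d$ such that taking sources once around the cycle leads from run $j$ to run $j-d$, for all $j$. These two runs have the same value.

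*Claim III. We have $d>0$.*

A parent never lies to the right of its child, so $d\ge0$. Suppose $d=0$. Take a run of value 1 together with its successive sources. This is a finite set that contains all parents of its members. Choose it so late that all windows involved lie in the periodic tail and after $D$, and delete it from $\Pi(D)$.

At each deleted cell, the literal over $K$ becomes false: a disjunction loses all its true inputs, and a conjunction loses at least one. So no rule derives a deleted fact. All other rule bodies can only become false. We obtain a smaller model, a contradiction.

*Claim IV. For each value $v\in\{0,1\}$ there is a non-decreasing map $f_v$ on the live cells of layer 0 that commutes with the shift by $C$ and satisfies $f_v(u_j)=u_{j+d}$ for all runs $j$ of value $v$.*

Let a run of layer $i+1$ start at $t$, let $t^-$ be the preceding live cell, and let the source of the run start at $u$.

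- If the run has the dominant value, then $t$ has a parent that is at least $u$, while all of $J(t^-)$ lies in the run before $u$. So $t$ is the least live cell with $\max J(t)\ge u$.
- Otherwise all of $J(t)$ lies in the source, while $t^-$ has a parent before $u$. So $t$ is the least live cell with $\min J(t)\ge u$.

Each description defines a non-decreasing map $u\mapsto t$ on all live cells, and this map commutes with the shift by $C$. Composing these maps around the cycle gives $f_v$.

We now finish the proof. Let $R$ be the number of runs per period, so that $u_{j+R}=u_j+p$. The average distance from $u_j$ to $u_{j+d}$ is $\sigma=dp/R>0$. Following parents $\ell$ times around the cycle leads from run $j$ to run $j-\ell d$ and moves at most $\ell nW$ cells. Letting $\ell\to\infty$ gives $\sigma\le nW$. Write $\sigma/C=a/b$ in lowest terms.

Fix a run $j$ of value $v$. Two of the cells $u_j,u_{j+d},\dots,u_{j+Cd}$ are congruent modulo $C$. So one of them, say $u$, satisfies $f_v^{b'}(u)=u+a'C$ for integers $a'$ and $1\le b'\le C$. Iterating gives $a'/b'=\sigma/C$. Hence $b\le C$, and $1\le a=b\sigma/C\le nW$.

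The map $g(u)=f_v^b(u)-aC$ is non-decreasing, so its orbits are monotone. Moreover, $g^R(u_j)=u_j+bdp-RaC=u_j$. Therefore $g(u_j)=u_j$, that is, $u_{j+bd}=u_j+aC$. As this holds for every $j$, the shift by $aC$ maps each run to a run of the same value. It also preserves the values of the cells that are not live. So $P_0$ has the period $ac$, and the other atoms of the cycle inherit it in turn. ∎

**Proof of Theorem 1.** Process the strongly connected components in topological order. Maintain an integer period $c$ of all atoms processed so far, starting with $c=1$. An atom on no cycle is eventually a shift-invariant function of earlier atoms, so it has the period $c$. Each of the $k$ cycles multiplies $c$ by at most $4|D|W$, by Lemma 1. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2.** We construct a periodic set $S$ that equals the union of the two rule bodies evaluated on $S$. We then bound its periods from below and take an initial piece of $S$ as the database.

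*The program.* Put
$$L=45N+14,\quad M=15N+1,\quad \theta=L-13,\quad h=3\theta(N+1),$$
$$\alpha=(ML+1)/5,\quad \beta=3ML,\quad A=2h\alpha,\quad B=2h\beta .$$
Since $ML\equiv14\pmod{15}$, the number $\alpha$ is an integer divisible by 3. Also $\theta\ge46$. The intervals are
$$\varrho_1=[A-2,\,A],\qquad \varrho_2=[B-\theta-5h+1,\;B-\theta-5],$$
$$\varrho_3=[0,\,3h+\theta-1],\qquad \varrho_4=[0,\,\theta+4].$$
Thus $W=\Theta(N^4)$, and the left endpoints of $\varrho_1$ and $\varrho_2$ are positive.

We identify $S\subseteq\mathbb Z$ with $\bigcup_{t\in S}[t,t+1)$. A *block* is a maximal set $[p,q]$ of consecutive integers in $S$. Its *length* is $q-p$, and its *distance* to a later block $[p',q']$ is $p'-q$. To *join* two blocks is to fill the gap between them.

The operator $\Diamond_{[a,b]}$ maps $[p,q]$ to $[p+a,q+b]$ and unites the results. The operator $\boxminus_{[a,b]}$ maps each block $[p,q]$ to $[p+b,q+a]$, which may be empty. Composing these maps gives the following descriptions.

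- The first body joins blocks at distance 2 and then removes the last point of every block. Call this operation $\varphi$. The result is shifted by $A$.
- The second body deletes one-point blocks, joins blocks at distance at most 5, and deletes blocks of length less than $\theta$. We call what remains *visible*. The body then joins visible blocks at distance at most $3h$, removes the last $2h-5$ points of every block, and shifts by $B$.

For the second description, note that the five operators successively turn $[p,q]$ into $[p+1,q]$, $[p+1,q+5]$, $[p+\theta+5,q+5]$, $[p+\theta+5,q+3h+\theta+4]$ and $[p+B,q+B-(2h-5)]$.

*Slots.* Our set has the form $S=\bigcup_{s\in\mathbb Z}(2hs+S_s)$ with $S_s\subseteq[0,h-1]$. We call $s$ a *slot*. The operation $\varphi$ and visibility act on each slot separately. Let $V_s$ be the visible part of $S_s$, and call $s$ visible if $V_s\ne\emptyset$. Put
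$$O_s=[\min V_s,\ \max V_{s+1}+5]$$
if both $s$ and $s+1$ are visible, and $O_s=\emptyset$ otherwise.

*Claim I. Suppose that no three consecutive slots are visible and that*
$$S_s=\varphi(S_{s-\alpha})\cup O_{s-\beta}\quad\text{for all } s. \tag{1}$$
*Then $S$ is the union of the two rule bodies evaluated on $S$.*

Two points of $S$ are at distance at most $3h$ iff their slots are equal or adjacent. So the last joining step produces one block for each isolated visible slot and one for each pair of adjacent visible slots. Removing the last $2h-5$ points deletes the blocks of the first kind. It turns the block of a pair $s,s+1$ into $2hs+O_s$. Finally, the shifts by $A$ and $B$ are shifts by $\alpha$ and $\beta$ slots.

*Tracks and lives.* Each slot has $N$ tracks. Track $i\in\{1,\dots,N\}$ uses the positions $3\theta i+[-\theta-14,\theta+11]$, and we write its positions relative to $3\theta i$. These ranges lie in $[0,h-1]$ and are more than 5 apart. So $\varphi$ and visibility also act on each track separately.

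On track $i$, slot $s$ has a *round* $k\in[0,M-1]$ and an *age* $\tau\in[-11,\theta+1]$. There are $L$ ages, so both are uniquely defined by
$$5s-45i\equiv kL+\tau\pmod{ML}.$$
The round is a *hop round* if $k<3i$. The *type* of the slot is $(-s-\min(k,3i))\bmod 3$. We use three facts.

- Adding $\beta$ to $s$ preserves round, age and type.
- If $\tau\le15$, adding 1 preserves the round, raises the age by 5 and lowers the type by 1 modulo 3.
- If $\tau\le\theta$, adding $\alpha$ preserves round and type and raises the age by 1.

A *life* is a sequence of slots $s,s+\alpha,\dots,s+(L-1)\alpha$ that starts at age $-11$. The *next life* starts at $s+L\alpha$ and belongs to round $k+1$ modulo $M$. Its type is lower by 1 after a hop round and is unchanged otherwise. This includes the step from round $M-1$ to round 0, because $3i<M$ and $3i\equiv0\pmod 3$.

*Bits.* Lives of type 0, and lives of type 1 in hop rounds, carry a bit. We link these lives as follows.

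- (a) A life of type 0 outside a hop round, or of type 1 in a hop round, is linked to its next life. That life has type 0.
- (b) A life of type 0 in a hop round, starting at $s$, is linked to the life starting at $s+4ML$. That life has the same round and has type 1, since $-4ML\equiv1\pmod3$.

Every life that carries a bit has one incoming and one outgoing link, so the links form two-sided infinite chains. Such lives exist because $ML$ is coprime to 15. On each track, give the bit 1 to the lives of one chain and the bit 0 to all others. Over $M$ rounds, a chain on track $i$ advances by
$$ML\alpha+3i\cdot4ML=\beta q_i\ \text{ slots},\qquad\text{where } q_i=\alpha/3+4i. \tag{2}$$

*The set $S$.* Each life contributes the following intervals, where $b$ is its bit.

| Type | Interval | Born at age | Extent at age $\tau$ |
|---|---|---|---|
| 0 | carrier | $-11$ | $[0,\theta+11]$ at birth, then $[-2b,\ \theta-\tau]$ |
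| 0 | reader | $6$ | $[-\theta-10,\ 1-\tau]$ |
| 1 | carrier | $-5$ | $[2,\ \theta-\tau]$ |
| 1 | probe (hop rounds only) | $2$ | $[-2,\ 1-\tau]$ if $b=0$, and $[-2,\ \theta-\tau]$ if $b=1$ |
| 1 | reader | $6$ | $[-\theta-14,\ 1-\tau]$ |
| 2 | carrier | $-7$ | $[6,\ \theta-\tau]$ |
| 2 | reader | $10$ | $[-\theta-10,\ 1-\tau]$ |

An interval is present from its birth until its extent is empty. It may continue into the next life, where age $\tau$ counts as age $\tau+L$ of the old life. The set $S_s$ is the union of all intervals present in slot $s$.

Only two kinds of remnant reach the next life.

- A life with bit 1 leaves the single point $-2$, which is present only at age $-11$.
- A reader leaves a subinterval of $[-\theta-14,-\theta-1]$, which is gone after age 2. It is too short to be visible and is more than 5 away from every other block. It plays no further role.

*Claim II. The set $S_s$ is the union of $\varphi(S_{s-\alpha})$ and the intervals born in slot $s$.*

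By the table, distinct blocks are at distance at least 3, with one exception. At age $-11$ of a life of type 0, a remnant $\{-2\}$ is at distance 2 from the new carrier. By (a), this remnant is present iff the life has bit 1. So $\varphi$ produces $[-2b,\theta+10]$ there, as the table requires. Everywhere else, $\varphi$ lowers each right endpoint by 1, again as in the table.

*Claim III. On one track, the visible ages are:*

- *type 0: $[-11,2b]\cup[6,11]$;*
- *type 1: $[-5,-2]\cup[6,15]$, and also age 2 in hop rounds;*
- *type 2: $[-7,-6]\cup[10,11]$.*

The listed ranges are the ages at which the carrier or the reader has length at least $\theta$. A probe with $b=1$ contains the carrier, and it has length at least $\theta$ only at age 2. After one-point blocks are deleted, joins at distance at most 5 occur in exactly three situations.

- In type 0, at ages $6\le\tau\le6+2b$, the reader joins the carrier.
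- In type 1 with $b=1$, at ages 6 to 8, the reader joins the probe.
- In type 1 with $b=0$, at age 2, the probe $[-2,-1]$ joins the carrier.

In the first two situations the reader is already visible. The third gives $[-2,\theta-2]$, which has length $\theta$.

*Claim IV. The hypotheses of Claim I hold.*

All visible ages lie in $[-11,15]$. Modulo $L$, the ages of one slot on two different tracks are at least 45 apart. So a slot is visible on at most one track, and two adjacent visible slots are visible on the same track.

Passing from $s$ to $s+1$ lowers the type by 1 and raises the age by 5. By Claim III, the following table therefore lists all pairs of adjacent visible slots. Slots are given as (type, age), and $b'$ is the bit of the life containing $s+1$.

| $s$ | $s+1$ | $\min V_s$ | $\max V_{s+1}$ | $O_s$ |
|---|---|---|---|---|
| $(0,-11)$ | $(2,-6)$ | $0$ | $\theta+6$ | $[0,\theta+11]$ |
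| $(0,6)$ | $(2,11)$ | $-\theta-10$ | $-10$ | $[-\theta-10,-5]$ |
| $(1,\tau)$, $-5\le\tau\le2b'-5$ | $(0,\tau+5)$ | $2$ | $\theta-\tau-5$ | $[2,\theta-\tau]$ |
| $(1,2)$, hop round | $(0,7)$, $b'=0$ | $-2$ | $-6$ | $[-2,-1]$ |
| $(1,2)$, hop round | $(0,7)$, $b'=1$ | $-2$ | $\theta-7$ | $[-2,\theta-2]$ |
| $(1,6)$ | $(0,11)$ | $-\theta-14$ | $-10$ | $[-\theta-14,-5]$ |
| $(2,-7)$ | $(1,-2)$ | $6$ | $\theta+2$ | $[6,\theta+7]$ |
| $(2,10)$ | $(1,15)$ | $-\theta-10$ | $-14$ | $[-\theta-10,-9]$ |

In the first row, a remnant $\{-2\}$ does not affect $\min V_s$, because one-point blocks are deleted first. No (type, age) pair occurs in both of the first two columns. So no three consecutive slots are visible.

Slot $s+\beta$ has the same round, age and type as $s$. Comparing the two tables, $O_s$ supplies every carrier and reader born in slot $s+\beta$. The additional outputs at $(1,-4)$ and $(1,-3)$ equal a carrier that is already present.

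It remains to check the probes. Take a link (b) from the life starting at $s_0$ to the life starting at $s_0+4ML$. The probe of the latter is born in the slot $s+\beta=s_0+4ML+13\alpha$. Then
$$s+1=s_0+ML+1+13\alpha=s_0+18\alpha,$$
which is the slot of age 7 in the former life. Linked lives have the same bit, so $O_s$ is the correct probe. Together with Claim II, this proves (1).

*Claim V. The set $S$ is periodic, and each of its periods is at least $N^N$.*

By (2), $S$ is invariant under the shift by $\beta\operatorname{lcm}(q_1,\dots,q_N)$ slots. Let $p$ be any period. It is an integer, because all endpoints of $S$ are integers. Then $pB$ is also a period. It shifts by $p\beta$ slots and so preserves rounds, ages and types.

On track $i$, consider the slots of round 0, age $-11$ and type 0 that contain the point $-2$. They are the first slots of the lives of type 0 with bit 1 in that round. By (2), they form one residue class modulo $\beta q_i$. Hence $q_i$ divides $p$, for every $i$.

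Since the $q_i$ form an arithmetic progression with difference 4,
$$\sum_{i=1}^N(-1)^{i-1}\binom{N-1}{i-1}\frac1{q_i}=\frac{4^{N-1}(N-1)!}{q_1\cdots q_N}.$$
Multiplying by $p$ gives a positive integer. As $q_i>ML/15>45N^2$, we obtain $p\ge(45N^2)^N/(4N)^N\ge N^N$.

*The database.* Let $D$ state $P$ on $S\cap[0,W)$. This range meets $O(N^2)$ slots with $O(N)$ blocks each, so $|D|=O(N^3)$.

By Claims I and IV, $S$ is closed under the rules. So $P$ holds in $\Pi(D)$ only within $S$. Conversely, both bodies at a position $t$ depend only on the positions $t-W,\dots,t-1$. By induction on $t$, all of $S\cap[0,\infty)$ is derived. Since $S$ is periodic, every period of this tail is a period of $S$, and Claim V applies.

*The single rule.* Complementation exchanges $\boxminus$ with $\Diamond$ and union with intersection. So $\mathbb Z\setminus S$ equals the body of the single rule evaluated on $\mathbb Z\setminus S$. It has the same periods as $S$, and the preceding argument applies to the database that states $P$ on $[0,W)\setminus S$. ∎

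**Proof of Corollary 1.** On each track, a carrier of type 0 is born every $\beta$ slots, and its left endpoint starts a block. So a period $p$ contains at least $\lfloor p/B\rfloor$ maximal intervals of $P$, and each needs its own repeating interval. The bound follows from $p\ge N^N$, $B=O(N^4)$ and $N=\Theta(W^{1/4})$. ∎

**Proof of Theorem 3.** Part 1 is Theorem 1.

For part 2, take two distinct cycles of $G$ that share a vertex. The second contains a non-empty path from a vertex $u$ of the first to a vertex $v$ of the first, whose edges and inner vertices avoid the first cycle. Here $u=v$ is allowed. Let $H$ be the union of this path and the first cycle. Then $H$ consists of a possibly empty path from $v$ to $u$ and two internally disjoint non-empty paths from $u$ to $v$.

Subdivide every edge of $G$ into six edges, and identify $v$ with $P$. On the first edges of the two paths from $u$ to $v$, place the operators of the two rules of Theorem 2, innermost first. Give all other edges of $H$ copy rules $Q\to R$. Each original vertex $R$ of $H$ then has an incoming copy rule $R'\to R$ in $H$.

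An edge outside $H$ from $Q$ to such a vertex $R$ receives the redundant rule $Q\land R'\to R$. All remaining edges receive copy rules, which do not affect $H$. The result is a $G$-program in which $P$ holds at the same times as in Theorem 2. ∎
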